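# Worst-case consensus rate and noise thresholds for the discrete consensus-based optimization algorithm with random batch interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ko, Ha, Jin and Kim proved that discrete consensus-based optimization (CBO) with random batches and arbitrary convex weights reaches consensus exponentially fast when the noise is small enough. We determine how far this theorem can be improved when the batch size $P\ge2$ and the drift rate $\gamma\in(0,1)$ are fixed and the number of particles $N$ is a large multiple of $P$. In the worst case over the weights, the noiseless consensus rate is $e^{-\Theta(N)}$. The admissible variance is $e^{-\Theta(N)}$ for general centered noises and $\Theta(1/N)$ for Gaussian noises. Our upper and lower constants have ratio tending to one as $\gamma\to0$ or $P\to\infty$. For $\gamma\le1/2$, the Gaussian threshold for consensus in expectation is attained, within the same constants, by the argmin rule with one bounded, analytic, non-coercive objective.

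## 1. Introduction

Consensus-based optimization [1, 11] minimizes an objective $L$ without gradients by driving particles toward a representative point that favors low values of $L$. Carrillo, Jin, Li and Zhu [4] combined it with the random batch method [7], so that representative points are computed in small random groups. Ko, Ha, Jin and Kim [8] analyzed the resulting algorithm in the following general form.

Let $\mathcal N=\{1,\dots,N\}$, where $N$ is a multiple of $P\ge2$. At each time $n$, split $\mathcal N$ uniformly at random into batches of size $P$, independently of the past. Write $[i]_n$ for the batch of $i$. The particles evolve by

$$
x_{n+1}^{i,l}=x_n^{i,l}-(\gamma+\eta_n^{i,l})(x_n^{i,l}-\bar x_n^{i,l}),\qquad 
\bar{\mathbf x}_n^{i}=\sum_{j\in[i]_n}\omega_{[i]_n,j}(\mathcal X_n)\,\mathbf x_n^j, \tag{1.1}
$$

for $1\le l\le d$. Here $\mathcal X_n=(\mathbf x_n^1,\dots,\mathbf x_n^N)$, the initial data are deterministic, and $(\omega_{S,j})_{j\in S}$ are arbitrary measurable convex weights. The noise arrays are i.i.d. in $n$ and independent of the batches, with

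$$\mathbb E\eta_n^{i,l}=0,\qquad \mathbb E|\eta_n^{i,l}|^2\le\zeta^2 .$$

Entries of one array may be dependent. We set $\mathcal D_n^l=\max_i x_n^{i,l}-\min_i x_n^{i,l}$ and drop $l$ when $d=1$.

**Definition 1.1.** System (1.1) exhibits *exponential consensus* if every $\mathcal D_n^l$ decays exponentially, in expectation and almost surely. It *diverges* if $\liminf_n n^{-1}\log\mathcal D_n^l>0$ almost surely for some $l$.

By [8], exponential consensus holds for all weights once $\zeta$ is small, independently of $d$. The proof waits until every two particles have shared a batch. As a result, both the rate and the admissible noise deteriorate very quickly with $N$. Since random batches spread information in about $\log N$ steps, one may suspect that this loss comes from the method. We address two questions.

- **(Q1: Rate)** What is the best consensus rate that is valid for all weights?
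- **(Q2: Noise)** How much noise can be allowed for all weights?

The answers involve two explicit constants $I_-\le I_+$, defined in (2.1), which satisfy

$$
h\log(1+\gamma)\le I_-\le I_+=h\log\frac1{1-\gamma},\qquad h:=\frac1{P-1}\sum_{j=1}^{P-1}\frac1j .
$$

For example, $I_-/I_+>0.99$ for every $P$ when $\gamma=0.01$.

Our first result is a consensus estimate for all weights (Theorem 3.1). The second is a converse for the following weights in $d=1$ (Theorem 4.1).

> **Anchored rule.** The leftmost particle, with ties broken by index, is the *anchor*. It represents its own batch. Every other batch is represented by its rightmost member.

Put $\kappa=\min\{\gamma,1-\gamma\}$. For fixed $\gamma$, $P$ and $\delta\in(0,I_-)$, and for large $N$, the two results give the following table (Theorem 4.2). The constant $\zeta_0>0$ does not depend on $N$.

| Noise | All weights | Anchored rule, $\mathcal D_0>0$ |
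|---|---|---|
| none | rate at least $e^{-(I_++\delta)N}$ | rate at most $e^{-(I_--\delta)N}$ |
| general | consensus if $\zeta^2\le e^{-(I_++\delta)N}$ | diverges for some noise with $\zeta^2=e^{-(I_--\delta)N}$ |
| Gaussian | consensus if $\zeta^2\le\frac{\kappa^2}{2(I_++\delta)N}$ | diverges if $\frac{\kappa^2}{2(I_--\delta)N}\le\zeta^2\le\zeta_0^2$ |

The third result concerns an actual optimization problem. For $\gamma\le1/2$ and independent Gaussian noises of variance $\sigma^2/N$, with $\sigma^2>\gamma^2/(2I_-)$ and $N$ large, the argmin rule for one fixed non-coercive objective has exponentially growing expected diameter (Theorem 5.1).

The mechanism is simple. The anchor displaces only $P-1$ particles per step. A displaced particle has about $N$ steps before it meets the anchor again, and in that time the others pull it back to within an exponentially small distance of the right end. The anchor therefore makes exponentially little progress. A Gaussian noise pushes a particle out of the convex hull with probability about $e^{-\kappa^2/(2\zeta^2)}$, and the two effects balance when $\zeta^2$ is of order $1/N$.

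Section 2 recalls earlier work and introduces $I_\pm$. Section 3 treats arbitrary weights, Section 4 the anchored rule, and Section 5 the argmin rule. Section 6 lists what remains open.

**Gallery of notation.** We write $k=P-1$ and $g(u)=1-(1-u)^k$, so that $u\le g(u)\le ku$ on $[0,1]$. With indices suppressed,

$$r=1-\gamma-\eta,\qquad \hat r=\text{the point of }[0,1]\text{ nearest to }r,\qquad \Omega=|r-\hat r| .$$

One step of (1.1) then reads $x'=rx+(1-r)\bar x$. The *overshoot* $\Omega$ satisfies $\Omega\le(|\eta|-\kappa)_+$. Primes denote values after one step, and $C,c>0$ denote constants independent of $N$.

## 2. Preliminaries

### 2.1. Previous results

For the full batch with a noise common to all particles, Ha, Jin and Kim [5] proved consensus under the condition $(1-\gamma)^2+\zeta^2<1$. For the full batch with independent Gaussian noises, Bellavia and Malaspina [2] proved it when $8\zeta\sqrt{\log(\sqrt2N)}<\gamma$. Both diameter estimates apply to arbitrary convex weights. Byeon, Ha and Won [3] obtained conditions independent of $N$ for the full-batch argmin rule under further hypotheses, and they point to the $N$-dependence in [8] as a limitation. Theorem 4.2 shows that no condition of these types can cover random batches with arbitrary weights, even when the noise is common to all particles.

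For (1.1) in full generality, the best estimate known to us is that of [8]. Let $\mathcal G_m$ be the minimum, over all pairs of particles, of the number of times the pair shares a batch in $m$ steps. The noiseless rate given by [8, Lemma 3.4 and Theorem 3.1] is $\gamma(1-\gamma)^{m-1}\mathbb E\mathcal G_m/m$.

**Remark 2.1.** For fixed $\gamma$ and $P$, this quantity is at most $e^{-cN\log N}$ for every $m$. This is clear if $m\ge N\log N/(4k)$. For smaller $m$, the expected number of pairs that never meet is at least $cN^{7/4}$. Generate the partitions by uniform permutations. A transposition changes that number by at most $4k$, so Azuma's inequality gives $\mathbb P(\mathcal G_m>0)\le\exp(-cN^{3/2}/\log N)$. Thus Theorem 3.1 gains at least a factor of order $\log N$ in the exponent, and Theorem 4.1 shows that the remaining order $N$ is optimal.

Exponentially slow averaging is known for specially designed sequences of graphs, by work of Olshevsky and Tsitsiklis [9, 10]. In (1.1) the graphs are i.i.d. and uniform, and only the weights can be chosen. Divergence caused by negative weights was studied for linear gossip models in [12].

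We use two standard inequalities.

- *Azuma's inequality.* A supermartingale with increments bounded by $b$ rises by $x$ or more over $T$ steps with probability at most $e^{-x^2/(2Tb^2)}$.
- *Hoeffding's comparison* [6, Theorem 4]. If $K$ counts the successes in $k$ draws without replacement from a population with success fraction $p$, then $\mathbb Ee^{\theta K}\le(1+p(e^\theta-1))^k$.

### 2.2. Two exponents

Define

$$
\theta_\gamma(u)=\log\Big(1+\frac{(1-\gamma g(u))^{-1/k}-1}{u}\Big),\qquad I_-(\gamma)=\int_0^1\theta_\gamma(u)\,du,\qquad I_+(\gamma)=h\log\frac1{1-\gamma}. \tag{2.1}
$$

The function $\theta_\gamma$ is smooth and positive on $[0,1]$, with $\theta_\gamma(0)=\log(1+\gamma)$. Both exponents are continuous in $\gamma$. Note also that

$$h=\int_0^1\frac{g(u)}{ku}\,du=\int_0^\infty g(e^{-kt})\,dt. \tag{2.2}$$

**Lemma 2.1.** *One has $h\log(1+\gamma)\le I_-\le I_+$. The ratio $I_-/I_+$ tends to $1$ as $\gamma\to0$, uniformly in $P$, and as $P\to\infty$ for fixed $\gamma$.*

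*Proof.* Let $a=-\log(1-\gamma)$ and $b=-k^{-1}\log(1-\gamma g(u))$. Then $\gamma g/k\le b\le ag/k$. By $e^b-1\ge b$ and Bernoulli's inequality,

$$\log(1+b/u)\le\theta_\gamma(u)\le b/u .$$

Since $g/(ku)\le1$, concavity of the logarithm yields

$$\frac{g}{ku}\log(1+\gamma)\le\theta_\gamma\le\frac{g}{ku}\,a .$$

Integration gives the two bounds and the first limit.

For the second limit, fix $A>0$ and put $a_A=-\log(1-\gamma(1-e^{-A}))$. On $[A/k,1]$ we have $kb\ge a_A$, hence $\theta_\gamma(u)\ge A\log(1+a_A/A)/(ku)$. Since $h\sim(\log k)/k$, it suffices to integrate, let $k\to\infty$, and then let $A\to\infty$. ∎

## 3. Discrete CBO with arbitrary weights: consensus analysis

### 3.1. Multipliers in a compact subinterval of (0,1)

In this subsection the positions are real, and the multipliers $r_n^i$ are deterministic numbers in a fixed interval $[q,q']\subset(0,1)$. The representative point of a batch may be any point of its convex hull determined by the partitions drawn so far. All estimates are uniform in these choices. We write $\mathcal F_n$ for the $\sigma$-field of the partitions before time $n$.

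Normalize the initial convex hull to be $[0,1]$. The hull can only shrink. Set $c_0=(1-q')/2$, and measure closeness to the two endpoints by the *levels*

$$\ell^-(i,n)=\frac{\log(c_0/x_n^i)}{\log(1/q)},\qquad \ell^+(i,n)=\frac{\log\big(c_0/(1-x_n^i)\big)}{\log(1/q)},$$

which may equal $+\infty$. No particle has both levels positive. The relation $x'=rx+(1-r)\bar x$ gives four rules.

- **(L1)** $\ell^\pm(i,n+1)\le\ell^\pm(i,n)+1$.
- **(L2)** $\ell^\pm(i,n+1)\le\max_{j\in[i]_n}\ell^\pm(j,n)$.
- **(L3)** If $\bar x_n^i\le\frac12$, then $\ell^+(i,n+1)\le0$. If $\bar x_n^i\ge\frac12$, then $\ell^-(i,n+1)\le0$.
- **(L4)** If $\max_i\ell^+(i,n)\le y$ or $\max_i\ell^-(i,n)\le y$, then $\mathcal D_n\le1-c_0q^y$.

**Lemma 3.1.** *Fix a time $s$ and a number $y\ge0$. For $n\ge s$, let $A_n^\pm=\{i:\ell^\pm(i,n)>y+n-s\}$.*

1. *If $s=y=0$ and $n_0=\lceil\sqrt N\rceil$, then $\min_\pm|A_{n_0}^\pm|\le N^{9/10}$ with probability $1-o(1)$.*
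2. *If $|A_s^+|+|A_s^-|\le m\le N$, then, given $\mathcal F_s$, one of the sets $A_{s+m}^\pm$ is empty with probability at least $m!/(2N)^m$.*

*Proof.* The two sets are disjoint, and they decrease in $n$ by (L1). By (L3), each batch meeting both sets lowers $Z_n=|A_n^+|+|A_n^-|$ by at least one.

(1) The expected number of such batches is at least $|A_n^+||A_n^-|/(P^2N)$. Since $Z_0\le N$,

$$n_0N^{4/5}P^{-2}\;\mathbb P\big(\min_\pm|A_{n_0}^\pm|>N^{9/10}\big)\le N .$$

(2) While both sets are nonempty, a fixed member of the smaller set meets the larger set with probability at least $Z_n/(2N)$. The claim follows by induction on $m$, because $m!/(2N)^m$ decreases for $m\le N$. ∎

In the next two lemmas we condition on $\mathcal F_{n_0}$ and assume

$$\#\{i:\ell^-(i,n_0)>n_0\}\le b:=N^{9/10}. \tag{3.1}$$

**Lemma 3.2.** *Assume (3.1), and let $T=C_1N$ for a fixed integer $C_1\ge1$. Let $B$ be the set of particles with $\ell^->hN$ at some time in $[n_0,n_0+T]$. Then $|B|\le N^{19/20}$ with probability $1-o(1)$.*

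*Proof.* For $j\ge0$, let $B_n(j)$ be the set of particles with $\ell^->n_0+j$ at some time in $[n_0,n]$, and let $b_n(j)=|B_n(j)|$. Let $j\ge1$. By (L1) and (L2), a particle of $B_{n+1}(j)\setminus B_n(j)$ lies in $B_n(j-1)\setminus B_n(j)$ and has a batch mate in $B_n(j)$. Therefore

$$\mathbb E\Big[\log\frac{b+b_{n+1}(j)}{b+b_n(j)}\,\Big|\,\mathcal F_n\Big]\le\frac{k\,\big(b_n(j-1)-b_n(j)\big)}{N-1}.$$

The right side telescopes in $j$. Summing over $j$ and $n$ gives

$$\mathbb E\sum_{j\ge1}\log\frac{b+b_{n_0+T}(j)}{b+b_{n_0}(j)}\le2kT .$$

All terms are nonnegative, and $b_{n_0}(j)\le b$. If $|B|>N^{19/20}$, each term with $j\le hN/2$ is at least $\log(N^{1/20}/2)$. By Markov's inequality, this has probability $O(1/\log N)$. ∎

The next lemma is the source of the constant $h$.

**Lemma 3.3.** *Assume (3.1). Let $\varepsilon\in(0,1)$ and $T=C_1N$, where the integer $C_1$ satisfies $e^{-kC_1}\le\varepsilon/2$. With probability $1-o(1)$, at least one of the following holds:*

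1. *$\max_i\ell^-(i,n)\le hN$ for some $n\in[n_0,n_0+T]$;*
2. *at time $n_0+T$, at most $\varepsilon N$ particles have a level above $(h+\varepsilon)N$.*

*Proof.* Relabel time $n_0$ as time $0$. Let $\iota_n$ be the leftmost particle at time $n$. Call step $n$ *effective* if the representative point of $[\iota_n]_n$ is at most $1/2$.

Let $V_{s,n}$ be the set of particles that avoid $[\iota_t]_t$ at all steps $t$ with $s\le t<n$. Let $O_{s,n}$ be the set of those that avoid it at all effective steps in that range. Both sets equal $\mathcal N$ if $n\le s$. Let $\xi(i,s,n)$ be the indicator that $[i]_n\setminus\{i\}$ meets $O_{s,n}$.

• *Step A (Counting meetings).* Given $\mathcal F_n$, each particle lies in $[\iota_n]_n$ with probability at least $k/N$. Hence $e^{k(n-s)/N}|V_{s,n}|$ is a supermartingale for $s\le n\le T$, with bounded increments. Moreover,

$$\mathbb E[\xi(i,s,n)\mid\mathcal F_n]\le g(|O_{s,n}|/N)+O(1/N).$$

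By Azuma's inequality and a union bound, with probability $1-o(1)$,

$$|V_{s,n}|\le Ne^{-k(n-s)_+/N}+N^{2/3},\qquad \sum_{t=t_1}^{t_2}\xi(i,s,t)\le\sum_{t=t_1}^{t_2}g(|O_{s,t}|/N)+N^{2/3}$$

for all $i$, all $s\le T+N$ and all $n,t_1,t_2\le T$.

We work on this event and on the event of Lemma 3.2, and we suppose that alternative (1) fails. Then $\ell^-(\iota_n,n)>hN$, so $\iota_n\in B$, for all $n\le T$. After an ineffective step, the level $\ell^-$ of that particle is at most $0$. By (L1), it needs more than $hN$ steps to become leftmost again. There are thus at most $|B|(C_1/h+1)=o(N)$ ineffective steps. It follows that $|O_{s,n}|\le|V_{s,n}|+o(N)$ and that, uniformly in the indices,

$$\sum_{t=t_1}^{t_2}\xi(i,s,t)\le\sum_{t=t_1}^{t_2}g\big(e^{-k(t-s)_+/N}\big)+o(N). \tag{3.2}$$

• *Step B (A barrier).* Put $\beta=\varepsilon/(C_1+3)$, $\Delta=\lfloor\beta N\rfloor$, and

$$f(m)=\sum_{t=0}^{m-1}\Big(\beta+g\big(e^{-k(t-\Delta)_+/N}\big)\Big).$$

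For $i\notin O_{0,n}$, let $s_0-1$ be the last effective step before time $n$ at which $i$ was in the batch of the leftmost particle. We call $n-s_0$ the *age* of $i$. By (L3), $\ell^+(i,s_0)\le0$. We prove by induction on $n\le T$ that

$$\ell^+(i,n)\le f(n-s_0)+\beta\Delta\qquad\text{for all }i\notin O_{0,n}. \tag{3.3}$$

Let $t_1$ be the last time in $[s_0,n]$ with $\ell^+(i,t_1)\le f(t_1-s_0)$. We may assume $t_1<n$. Let $t_1<t<n$. Any $j\notin O_{s_0+\Delta,t}$ has age at most $t-s_0-\Delta$ at time $t$. The induction hypothesis then gives

$$\ell^+(j,t)\le f(t-s_0-\Delta)+\beta\Delta\le f(t-s_0)<\ell^+(i,t).$$

By (L1) and (L2), it follows that $\ell^+(i,t+1)\le\ell^+(i,t)+\xi(i,s_0+\Delta,t)$. Summing and using (3.2),

$$\ell^+(i,n)\le f(t_1-s_0)+1+\sum_{t_1<t<n}g\big(e^{-k(t-s_0-\Delta)_+/N}\big)+o(N)\le f(n-s_0)+o(N).$$

Since $\beta\Delta$ is of order $N$, this proves (3.3) for large $N$.

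By (2.2), $f(T)+\beta\Delta\le hN+\beta(C_1+2)N+1\le(h+\varepsilon)N$. So at time $T$, only particles of $O_{0,T}\cup B$ can have a level above $(h+\varepsilon)N$. There are at most $\varepsilon N/2+o(N)$ of them. ∎

**Proposition 3.1.** *For each $\delta>0$ there is an integer $C_2$ such that, for large $N$,*

$$\mathbb E\mathcal D_{C_2N}\le\big(1-q^{hN}e^{-\delta N}\big)\mathcal D_0 .$$

*Proof.* By Lemma 3.1(1), with probability $1-o(1)$, condition (3.1) holds either for $x$ or for its reflection $1-x$. Apply Lemma 3.3. In its second alternative, apply Lemma 3.1(2) with $y=(h+\varepsilon)N$ and $m=\lfloor\varepsilon N\rfloor$.

With probability at least $\frac12(m/(2eN))^m$, one of the two maximal levels is then at most $(h+2\varepsilon)N$ at some time before $C_2N$, where $C_2=C_1+2$. By (L4) and the monotonicity of the diameter,

$$\mathbb E(1-\mathcal D_{C_2N})\ge\frac{c_0}2\Big(\frac m{2eN}\Big)^mq^{(h+2\varepsilon)N}.$$

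It remains to choose $\varepsilon$ small. ∎

### 3.2. Stochastic consensus

**Theorem 3.1.** *Fix $\gamma\in(0,1)$, $P\ge2$ and $\delta>0$, and put $\Lambda=e^{-(I_++\delta)N}$. There exist $\varepsilon>0$ and $N_0$, depending only on $\gamma,P,\delta$, with the following property. Let $N\ge N_0$ be a multiple of $P$, and suppose that*

$$\mathbb P(|\eta_n^{i,l}|>\varepsilon)\le N^{-3},\qquad \mathbb E\Omega_n^{i,l}\le\Lambda\qquad\text{for all }i,l.$$

*Then, for every dimension, all weights and all initial data,*

$$\mathbb E\mathcal D_n^l\le4e^{-\Lambda n}\mathcal D_0^l,\qquad \limsup_{n\to\infty}\frac1n\log\mathcal D_n^l\le-\Lambda\quad\text{a.s.}$$

*Proof.* Choose $\varepsilon<\kappa$ with $I_+(\gamma+\varepsilon)\le I_+(\gamma)+\delta/4$. Take $q=1-\gamma-\varepsilon$ and $q'=1-\gamma+\varepsilon$. Let $T=C_2N$ be given by Proposition 3.1 with $\delta/4$ in place of $\delta$, and set $\lambda=e^{-(I_++\delta/2)N}$.

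Fix $l$. After one step, particle $i$ is within $\Omega_n^{i,l}\mathcal D_n^l$ of the previous hull in this coordinate. Hence

$$\mathcal D_n^l\le\Pi\,\mathcal D_0^l\quad(n\le T),\qquad \Pi:=\prod_{n<T}\Big(1+2\sum_i\Omega_n^{i,l}\Big).$$

For large $N$ we have $\mathbb E\Pi\le1+4NT\Lambda\le2$.

Let $E$ be the event that $|\eta_n^{i,l}|\le\varepsilon$ for all $i$ and all $n<T$. Then $\mathbb P(E)\ge1/2$, and $\Pi=1$ on $E$. Conditionally on the noises in all coordinates, Proposition 3.1 applies on $E$. Thus

$$\mathbb E\mathcal D_T^l\le\big(\mathbb E\Pi-\lambda\mathbb P(E)\big)\mathcal D_0^l\le(1-\lambda/4)\mathcal D_0^l\le e^{-\Lambda T}\mathcal D_0^l .$$

Iterating with the Markov property gives the first assertion. The second follows because $\sum_ne^{\Lambda'n}\mathcal D_n^l$ has finite mean for every $\Lambda'<\Lambda$. ∎

## 4. Discrete CBO with the anchored rule: slow consensus and divergence

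### 4.1. A rank-weighted functional

Fix $\gamma_0\in(\gamma/2,\gamma)$. Put $\gamma_1=(\gamma_0+\gamma)/2$, $\varepsilon_0=(\gamma_1-\gamma_0)/2$, $\theta=\theta_{\gamma_0}$ and $M=N-P$. Define

$$z_m=\exp\Big(-N\int_0^{m/N}\theta(u)\,du\Big),\qquad w_m=z_{m-1}-z_m .$$

As a function of a real variable $m$, $z_m$ has second derivative $(\theta^2-\theta'/N)z_m$, which is positive for large $N$. Also $w_1\to\gamma_0/(1+\gamma_0)$. Hence, for large $N$,

$$w_1>\dots>w_N>0,\qquad w_1\ge\frac\gamma4,\qquad w_j\le Cw_{j+k},\qquad z_M\le Ce^{-I_-(\gamma_0)N}. \tag{4.1}$$

Because the weights decrease, we have the following rearrangement principle.

> **(R)** The sum $\sum_{j\le M}w_j\cdot(j\text{-th largest entry of a list})$ is at least the corresponding sum over any $M$ entries with distinct indices, taken in any order.

Consider one random partition. Distinguish one particle as the anchor, and give the others ranks $1,\dots,N-1$. Call the $k$ batch mates of the anchor *struck*. Let $\pi(1)<\dots<\pi(M)$ be the unstruck ranks, and let $i^*$ be the least rank in the batch of an unstruck rank $i$.

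**Lemma 4.1.** *For large $N$ and all real numbers $v_1\ge\dots\ge v_{N-1}$,*

$$
\begin{aligned}
&\mathbb E\sum_{j=1}^Mw_j\big[v_{\pi(j)}+\gamma_1(v_{\pi(j)^*}-v_{\pi(j)})\big]\\
&\qquad\ge\sum_{j=1}^Mw_jv_j+\frac{\varepsilon_0}N\sum_{j=1}^Mw_j(v_1-v_j)-z_M(v_1-v_{N-1}).
\end{aligned}
$$

*Proof.* Both sides are linear in $v$ and agree on constant vectors. It therefore suffices to take $v_i=-\mathbf 1_{\{i>m\}}$ with $1\le m\le N-2$. The right side is then

$$-(1-\varepsilon_0/N)(z_m-z_M)_+-z_M\le-(1-\varepsilon_0/N)z_m .$$

Let $K$ be the number of struck ranks in $\{1,\dots,m\}$. Then $\pi(j)>m$ exactly when $j>m-K$. Given the anchor's batch, each such particle has a batch mate of rank at most $m$ with probability at least $g((m-K)/N)$. So the left side is at least $-\mathbb EY$, where

$$Y=z_{m-K}\big(1-\gamma_1g((m-K)/N)\big).$$

Put $u=m/N$. Since $\theta$ and $g$ are Lipschitz and $K\le k$,

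$$Y\le z_m\big[e^{\theta(u)K}(1-\gamma_1g(u))+CK/N\big].$$

We have $\mathbb EK\le2ku$. Hoeffding's comparison and the definition of $\theta$ give

$$\mathbb Ee^{\theta(u)K}\le\Big(1+\frac m{N-1}(e^{\theta(u)}-1)\Big)^k\le\frac1{1-\gamma_0g(u)}+\frac{Cu}N .$$

Using $g(u)\ge u\ge1/N$, we conclude that

$$\frac{\mathbb EY}{z_m}\le\frac{1-\gamma_1g(u)}{1-\gamma_0g(u)}+\frac{Cu}N\le1-\Big(2\varepsilon_0-\frac CN\Big)u\le1-\frac{\varepsilon_0}N .\qquad∎$$

### 4.2. Almost sure growth of the diameter

**Theorem 4.1.** *Fix $\gamma\in(0,1)$, $P\ge2$ and $\delta>0$. There exist $\zeta_0>0$ and $N_0$, depending only on $\gamma,P,\delta$, with the following property. Let $N\ge N_0$ be a multiple of $P$, let $d=1$, and suppose that*

$$\zeta\le\zeta_0,\qquad \mathbb E(\log|r_n^i|)^2\le\big(1-\log(1-\gamma)\big)^2\quad\text{for all }i. \tag{4.2}$$

*Put $\mu=\min_i\mathbb E\log(1+\Omega_n^i)$. If $\mathcal D_0>0$, then the anchored rule satisfies*

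$$\liminf_{n\to\infty}\frac1n\log\mathcal D_n\ge\frac{\gamma\mu}{4N}-e^{-(I_--\delta)N}\qquad\text{a.s.}$$

*Proof.* Choose $\gamma_0$ with $I_-(\gamma_0)>I_-(\gamma)-\delta/2$.

• *Step A (A logarithmic functional).* For a constant $\rho\in(0,1)$ to be chosen, let

$$\phi(y)=\begin{cases}\log y,&y\ge\rho,\\ \log\rho+y/\rho-1,&y<\rho,\end{cases}\qquad\psi=(-\phi)_+ .$$

The function $\phi$ is increasing, concave and $\rho^{-1}$-Lipschitz on $\mathbb R$, and $\phi'\ge1$ on $(-\infty,1]$. We take $\zeta_0=\rho(\gamma-\gamma_1)/2$.

Let $y_1\ge\dots\ge y_{N-1}\ge0$ be the distances from the anchor to the other particles, so that $y_1=\mathcal D$. Rank the particles accordingly, and define

$$\Psi=\sum_{j=1}^Mw_j\big[\log\mathcal D+\phi(y_j/\mathcal D)\big].$$

Then $|\Psi-(1-z_M)\log\mathcal D|\le\psi(0)$.

The increments of $\Psi$ are invariant under translations and dilations. To estimate one of them, we may therefore put the anchor at $0$ and take $\mathcal D=1$. Then $\Psi=-S$, where $S=\sum_{j\le M}w_j\psi(y_j)$. Subscripts on $r$, $\Omega$ and the new positions $x'$ refer to ranks before the step. The numbers $y_j'$ are the sorted distances from the new anchor.

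For $y\ge0$, the derivative of $\log D+\phi(y/D)$ with respect to $\log D$ is $(1-y/(\rho D))_+$. It lies in $[0,1]$, and it vanishes if $D\le1$ and $y\ge\rho$. Since $\mathbf 1_{\{y<\rho\}}\le\psi(y)/\log(1/\rho)$, we obtain

$$\Psi'\ge\underbrace{\sum_{j\le M}w_j\phi(y_j')}_{=:\mathcal I_1}-\underbrace{\frac{(\log(1/\mathcal D'))_+}{\log(1/\rho)}\sum_{j\le M}w_j\psi(y_j')}_{=:\mathcal I_2}. \tag{4.3}$$

Let $E$ be the event that rank $1$ is struck. Its probability is $k/(N-1)$.

• *Step B (Estimate of $\mathcal I_1$).* We claim that

$$\mathcal I_1\ge\sum_{j\le M}w_j\phi(x'_{\pi(j)})+w_1\mathbf 1_E\log(1+\Omega_1). \tag{4.4}$$

The old anchor stays at $0$, so the new minimum is at most $0$. Thus (R) gives (4.4) without its last term. To obtain that term, note that rank $\pi(1)$ does not move, so $x'_{\pi(1)}\le1$. On $E$, rank $1$ moves to $r_1$.

If $r_1>1$, use rank $1$ in place of $\pi(1)$ in (R). This gains at least $w_1\log r_1$. If $r_1<0$, the new minimum is at most $-\Omega_1$. By concavity, the first term then gains at least $w_1(\phi(1+\Omega_1)-\phi(1))$. This proves (4.4).

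For an unstruck rank $i$, we have $x_i'=r_iy_i+(1-r_i)y_{i^*}$ and $y_{i^*}-y_i\le\phi(y_{i^*})-\phi(y_i)$. Concavity and the Lipschitz bound give

$$\phi(x_i')\ge\phi(y_i)+(1-\hat r_i-\Omega_i/\rho)\big(\phi(y_{i^*})-\phi(y_i)\big).$$

The coefficient $1-\hat r_i-\Omega_i/\rho$ is independent of the partition, and its mean is at least $\gamma-2\zeta/\rho\ge\gamma_1$. Lemma 4.1 with $v_i=\phi(y_i)$ now yields

$$\mathbb E\mathcal I_1\ge\Psi+\frac{\varepsilon_0}NS-z_M\psi(0)+\frac{\gamma\mu}{4N}. \tag{4.5}$$

• *Step C (Estimate of $\mathcal I_2$).* Off $E$, rank $1$ does not move, so $\mathcal D'\ge1$. On $E$, we have $\mathcal D'\ge|r_1|$. Hence $(\log(1/\mathcal D'))_+\le\mathbf 1_E\,|\log|r_1||$.

For unstruck $i$, we have $x_i'\ge y_i-\Omega_i(1-y_i)$ and $1-y_i\le\psi(y_i)$. Therefore $\psi(x_i')\le(1+\Omega_i/\rho)\psi(y_i)$. Apply (R) to the values of $-\psi$, and use $\pi(j)\le j+k$, to get

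$$\sum_{j\le M}w_j\psi(y_j')\le\sum_{j\le M}w_j\big(1+\Omega_{\pi(j)}/\rho\big)\psi(y_{j+k}).$$

By (4.1), $\sum_{j\le M}w_j\psi(y_{j+k})\le C(S+z_M\psi(0))$. Now condition on the partition, and use the Cauchy–Schwarz inequality with (4.2) and $\|\Omega_i\|_{L^2}\le\zeta\le\rho$. This gives

$$\mathbb E\mathcal I_2\le\frac{C}{N\log(1/\rho)}\big(S+z_M\psi(0)\big), \tag{4.6}$$

where $C$ does not depend on $\rho$. Fix $\rho$ so that $C/\log(1/\rho)\le\varepsilon_0$.

• *Step D (Law of large numbers).* By (4.3), (4.5) and (4.6), from every state with $\mathcal D>0$,

$$\mathbb E\Psi'-\Psi\ge\frac{\gamma\mu}{4N}-2z_M\psi(0).$$

Moreover, $|\log(\mathcal D'/\mathcal D)|\le|\log|r_1||+2\sum_i\Omega_i$. So the diameter stays positive, and the increments of $\Psi$ have bounded conditional second moments. The strong law for martingale differences, together with $1/2\le1-z_M\le1$, gives

$$\liminf_{n\to\infty}\frac1n\log\mathcal D_n\ge\frac{\gamma\mu}{4N}-4z_M\psi(0)\qquad\text{a.s.}$$

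The last bound in (4.1) completes the proof. ∎

### 4.3. Rate and noise thresholds

**Theorem 4.2.** *Fix $\gamma\in(0,1)$, $P\ge2$ and $\delta\in(0,I_-)$. There exists $\zeta_0>0$ such that the following assertions hold for all large multiples $N$ of $P$. Those about all weights hold in every dimension. Those about the anchored rule assume $d=1$ and $\mathcal D_0>0$.*

1. *(No noise) For all weights, $\limsup_n n^{-1}\log\mathcal D_n^l\le-e^{-(I_++\delta)N}$ a.s. For the anchored rule, $\liminf_n n^{-1}\log\mathcal D_n\ge-e^{-(I_--\delta)N}$ a.s.*
2. *(General noise) If $\zeta^2\le e^{-(I_++\delta)N}$, exponential consensus holds for all weights. There is a bounded, centered i.i.d. noise of variance $e^{-(I_--\delta)N}$ for which the anchored rule diverges.*
3. *(Gaussian noise) Let each $\eta_n^{i,l}$ be centered Gaussian with variance $\zeta^2$, with any dependence within an array. If $\zeta^2\le\frac{\kappa^2}{2(I_++\delta)N}$, exponential consensus holds for all weights. If $\frac{\kappa^2}{2(I_--\delta)N}\le\zeta^2\le\zeta_0^2$, the anchored rule diverges.*

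*Proof.* We apply Theorems 3.1 and 4.1 with $\delta/2$ in place of $\delta$. Assertion (1) is immediate.

(2) For consensus, use Chebyshev's inequality and $\Omega\le(|\eta|-\kappa)_+\le\eta^2/(4\kappa)$.

For divergence, let $\eta=-(1+\gamma)$ with probability $p$, and $\eta=(1+\gamma)p/(1-p)$ otherwise. This noise is centered, with variance $\zeta^2=(1+\gamma)^2p/(1-p)$. Choose $p$ so that $\zeta^2=e^{-(I_--\delta)N}$. Then $r=2$ with probability $p$. For large $N$, condition (4.2) holds and $\mu\ge p\log2\ge\zeta^2(\log2)/8$. The lower bound in Theorem 4.1 is therefore positive.

(3) For consensus, use the Gaussian tail bound and

$$\mathbb E\Omega\le\mathbb E[|\eta|;|\eta|>\kappa]\le\zeta e^{-\kappa^2/(2\zeta^2)}.$$

For divergence, note that $\mathbb E(\log|r|)^2\to(\log(1-\gamma))^2$ as $\zeta\to0$. So (4.2) holds after decreasing $\zeta_0$. By symmetry of $\eta$, for a small fixed $s>0$ and large $N$,

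$$\mu\ge\log(1+s)\,\mathbb P(\eta\ge\kappa+s)\ge e^{-(I_--3\delta/4)N}.$$

Again the lower bound in Theorem 4.1 is positive. ∎

## 5. Application to an optimization problem

We now take the *argmin rule*: each batch is represented by its member with the smallest value of $L$, with ties broken by index. Let

$$L(x)=-\arctan x-\frac4{1+x^2},\qquad L'(x)=\frac{8x-1-x^2}{(1+x^2)^2}. \tag{5.1}$$

This function is bounded and analytic, and it has a unique, nondegenerate global minimizer $4-\sqrt{15}$. We have $L\le-2$ on $[0,1]$, and the set $\{L<-4\}$ is a nonempty open subset of $(0,1)$. On the set $\{|x|\ge8\}$, the function $L$ is strictly decreasing and larger than $-2$.

Suppose that one particle lies in $[0,1]$ and all others are at distance at least $9$ from it. Call it the anchor, and let $y_i$ be the signed positions of the others relative to it. The argmin rule then acts by

$$y_i'=r_iy_i+(1-r_i)\bar y_i,\qquad \bar y_i=\begin{cases}0,&i\text{ struck},\\ \max_{j\in[i]}y_j,&\text{otherwise}.\end{cases} \tag{5.2}$$

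We study (5.2) as a Markov chain in its own right.

**Lemma 5.1.** *Fix $\gamma\in(0,\frac12]$, $P\ge2$ and $\sigma^2>\gamma^2/(2I_-)$. Let the noises be i.i.d. centered Gaussians of variance $\sigma^2/N$. For each large $N$, there exist a function $G$ on $(\mathbb R\setminus\{0\})^{N-1}$ and numbers $\lambda_N,C_N>0$ such that:*

1. *$G\le\max_i(y_i)_+$, and $G\le0$ if some $|y_i|<9$;*
2. *$\inf\{G(y):y\in[A,2A]^{N-1}\}\to\infty$ as $A\to\infty$;*
3. *$\mathbb EG'\ge(1+\lambda_N)G-C_N$ under (5.2).*

*Proof.* Put $\nu=\mathbb E\Omega$. Since $\kappa=\gamma$,

$$\nu=\exp\big(-(\gamma^2/(2\sigma^2)+o(1))N\big),\qquad \mathbb E(r-1)_+\ge\nu/2 .$$

Use the weights of Section 4.1, with $\gamma_0$ chosen so that $I_-(\gamma_0)>\gamma^2/(2\sigma^2)$. Then both $\nu$ and $z_M/\nu$ are exponentially small in $N$.

Order the positions as $y_1\ge\dots\ge y_{N-1}$. For a small $s\in(0,1)$, set

$$H=(y_1)_+,\qquad Q=\sum_i(-y_i)_+,\qquad R=H+Q,$$

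$$F=\sum_{j\le M}w_jy_j,\qquad U=R\sum_i\Big(\frac9{|y_i|}\Big)^s,\qquad G=F-N^{-3}Q-U .$$

Assertion (1) follows from $F\le H\le R$. Assertion (2) follows from $G\ge A/2-2AN(9/A)^s$. We prove (3).

• *Step A (Drift of $F$ and $Q$).* Apply (R) as in (4.4), using rank $1$ in place of $\pi(1)$ when rank $1$ is struck, $y_1>0$ and $r_1>1$. The noises are centered and $\gamma>\gamma_1$, so Lemma 4.1 with $v=y$ gives

$$\mathbb EF'\ge F-z_MR+\frac{\gamma\nu}{8N}H .$$

Next, let

$$\hat Q=\sum_i(-y_i)_+\big(1-(1-\hat r_i)\mathbf 1_{\{i\text{ struck}\}}\big).$$

Since $\mathbb E(1-\hat r_i)\ge\gamma-\nu\ge\gamma/2$, we have $\mathbb E\hat Q\le(1-\gamma/(2N))Q$. Replacing $r_i$ by $\hat r_i$ changes $y_i'$ by at most $\Omega_iR$. Hence

$$Q'\le\hat Q+R\sum_i\Omega_i,\qquad R'\le W:=H+\hat Q+2R\sum_i\Omega_i .$$

With $\lambda_N=\gamma\nu/(32N)$ and $N$ large, we obtain

$$
\begin{aligned}
\mathbb E[F'-N^{-3}Q']-(F-N^{-3}Q)&\ge\frac{\gamma\nu}{8N}H+\frac\gamma{2N^4}Q-\Big(\frac\nu{N^2}+z_M\Big)R\\
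&\ge2\lambda_NR .
\end{aligned} \tag{5.3}
$$

• *Step B (Drift of $U$).* Fix such an $N$. Put $m_i=\max\{|y_i|,|\bar y_i|\}$ and $\chi_i=((m_i/|y_i'|)^s-1)_+$.

Given the partition, $y_i'/m_i$ is a possibly degenerate Gaussian variable with second moment

$$m_i^{-2}\big[((1-\gamma)y_i+\gamma\bar y_i)^2+\zeta^2(y_i-\bar y_i)^2\big].$$

The quadratic form in brackets is positive definite, so this moment is bounded below uniformly in the state. Every nonzero Gaussian variable $Z$ satisfies $\mathbb P(|Z|\le t)\le Ct/\|Z\|_{L^2}$. It follows that $\|\chi_i\|_{L^2}\to0$ as $s\to0$, uniformly in the state.

By the definition of $\chi_i$ and the inequality $m_i\ge|y_i|$,

$$R'|y_i'|^{-s}\le Hm_i^{-s}+(W-H+W\chi_i)|y_i|^{-s}.$$

With probability at least $1/(2N)$, the batch of $i$ contains rank $1$ but not the anchor. In that case $m_i\ge H$. Also $\|W\|_{L^2}\le(1+2N\zeta)R$. Therefore

$$\mathbb E\big[R'|y_i'|^{-s}\big]\le R^{1-s}+\Big(1-\frac\gamma{2N}+2N\nu+(1+2N\zeta)\|\chi_i\|_{L^2}\Big)R|y_i|^{-s}.$$

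Choose $s$, depending on $N$, so that the factor in parentheses is at most one. Summing over $i$ gives $\mathbb EU'\le U+9NR^{1-s}$.

Finally, $9NR^{1-s}\le\lambda_NR+C_N$ for a suitable $C_N$. Together with (5.3) and $R\ge G$, this proves (3). ∎

**Theorem 5.1.** *Fix $\gamma\in(0,\frac12]$, $P\ge2$ and $\sigma>0$. Consider (1.1) in $d=1$ with the argmin rule for (5.1) and i.i.d. centered Gaussian noises of variance $\sigma^2/N$. The following assertions hold for all large multiples $N$ of $P$.*

1. *If $\sigma^2<\gamma^2/(2I_+)$, exponential consensus holds for all initial data.*
2. *If $\sigma^2>\gamma^2/(2I_-)$, then $\liminf_n n^{-1}\log\mathbb E\mathcal D_n>0$ for all initial data with pairwise distinct positions.*

*Proof.* Assertion (1) follows from Theorem 4.2(3).

For (2), first suppose that one particle lies in $[0,1]$ and that $y\in[A,2A]^{N-1}$. Take $A\ge9$ so large that $G>1+C_N/\lambda_N$ on this cube. Let $\tau$ be the first time at which some $|y_i|<9$. Up to time $\tau$, the algorithm coincides with (5.2), and $G_\tau\le0$. Hence $a_n=\mathbb E[G_n;\tau>n]$ satisfies

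$$a_{n+1}\ge\mathbb E[G_{n+1};\tau>n]\ge(1+\lambda_N)a_n-C_N .$$

It follows that $\mathbb E\mathcal D_n\ge a_n\ge(1+\lambda_N)^n$.

Now start from arbitrary distinct positions. They remain distinct almost surely. At each step the best member of each batch stays in place, and all other particles receive independent nondegenerate Gaussian positions. The following sequence of events therefore has positive probability.

- After the first step, the best particle lies in $\{L<-4\}\subset(0,1)$.
- In the next $N-1$ steps, this particle meets every other particle.
- Every particle that moves during those steps lands in $[A+1,2A]$.

The resulting configuration is of the kind just treated. The Markov property completes the proof. ∎

**Remark 5.1.** The same objective also shows slow consensus without noise, for every $\gamma\in(0,1)$. Start one particle at $0$ and the others at $A$. As long as $(1-\gamma)^nA\ge9$, the algorithm follows (5.2), and Lemma 4.1 gives

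$$\mathbb E\mathcal D_n\ge\mathbb EF_n\ge\big(1-(n+1)z_M\big)A .$$

Thus, for any $\delta>0$, large $N$, and $A$ large enough in terms of $N$, halving the expected diameter takes at least $e^{(I_--\delta)N}$ steps.

## 6. Conclusion

For fixed batch size and drift rate, the consensus theorem of [8] holds with a rate and a noise variance of size $e^{-\Theta(N)}$, and with variance of order $1/N$ for Gaussian noises. Neither order can be improved while the weights remain arbitrary. For $\gamma\le1/2$, the Gaussian restriction is needed even for the argmin rule with a smooth objective, as far as consensus in expectation is concerned.

Three issues remain. First, we have not closed the gap between $I_-$ and $I_+$ for fixed $\gamma$ and $P$. Second, almost sure divergence is proved only for the anchored rule. Theorem 5.1 concerns the expected diameter, and its objective is not coercive. Third, our lower bounds do not cover Gibbs weights at a fixed temperature.

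## References

[1] O. Askari-Sichani and M. Jalili, *Large-scale global optimization through consensus of opinions over complex networks*, Complex Adapt. Syst. Model. 1 (2013).

[2] S. Bellavia and G. Malaspina, *A discrete consensus-based global optimization method with noisy objective function*, arXiv:2408.10078.

[3] J. Byeon, S.-Y. Ha and J.-H. Won, *Discrete consensus-based optimization*, arXiv:2403.03430.

[4] J. A. Carrillo, S. Jin, L. Li and Y. Zhu, *A consensus-based global optimization method for high dimensional machine learning problems*, ESAIM Control Optim. Calc. Var. 27 (2021), S5.

[5] S.-Y. Ha, S. Jin and D. Kim, *Convergence and error estimates for time-discrete consensus-based optimization algorithms*, Numer. Math. 147 (2021); arXiv:2003.05086.

[6] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. 58 (1963), 13–30.

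[7] S. Jin, L. Li and J.-G. Liu, *Random batch methods (RBM) for interacting particle systems*, J. Comput. Phys. 400 (2020), 108877.

[8] D. Ko, S.-Y. Ha, S. Jin and D. Kim, *Convergence analysis of the discrete consensus-based optimization algorithm with random batch interactions and heterogeneous noises*, Math. Models Methods Appl. Sci. 32 (2022); arXiv:2107.14383.

[9] A. Olshevsky and J. N. Tsitsiklis, *Convergence speed in distributed consensus and averaging*, arXiv:math/0612682.

[10] A. Olshevsky and J. N. Tsitsiklis, *Degree fluctuations and the convergence time of consensus algorithms*, arXiv:1104.0454.

[11] R. Pinnau, C. Totzeck, O. Tse and S. Martin, *A consensus-based model for global optimization and its mean-field limit*, Math. Models Methods Appl. Sci. 27 (2017), 183–204.

[12] G. Shi, A. Proutiere, M. Johansson and K. H. Johansson, *Randomized consensus with attractive and repulsive links*, arXiv:1309.2574.
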